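# A Short Proof of the Bernstein–von Mises Theorem for Decreasing Densities with Unknown Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the lower endpoint of the support of an unknown non-increasing density. Van Der Molen Moris (2019) showed that, under a Dirichlet-type mixture prior with Gamma–uniform kernels, the rescaled marginal posterior of the endpoint converges in total variation to an exponential distribution. We give a short, self-contained proof for the same prior. It uses no Hellinger rate, entropy bound, bracketing or high-order approximation by mixtures. Its ingredients are a step-function bound on the prior mass, the Dvoretzky–Kiefer–Wolfowitz inequality, one step of the Pólya urn and a bound on the variation of the score.

The assumptions are also weaker. Smoothness of order 3/2 is replaced by Hölder continuity of any positive order, a Lipschitz bound at the endpoint and a polynomial tail bound of any positive order. The prior of the endpoint needs only a positive continuous density.

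## 1 Introduction

### 1.1 Overview

Suppose that $X_1,\dots,X_n$ are drawn from $f_0(\cdot-\theta_0)$, where $f_0$ is a non-increasing density on $[0,\infty)$ and both $f_0$ and $\theta_0$ are unknown. The Bernstein–von Mises (BvM) property in this model says that the posterior law of $n(X_{(1)}-\theta)$ approaches the exponential law with rate $f_0(0)$. The main theorem of the thesis [16], its Theorem 10, establishes this for a mixture prior, uniformly over a class of smooth densities. We reprove that theorem. The thesis also treats a log-spline prior and contraction rates for the density, which we do not discuss.

For a fixed density $f$, the slope of the log-likelihood in $n\theta$ is the average of the score $h=-f'/f$ over the points $X_i-\theta$. Since $\int hf=f(0)$, the task is to replace the empirical distribution by $f$ in this average. Because $h\ge0$, this needs very little: $f$ should be close to $f_0$ at a logarithmic rate, and $h$ should vary slowly across cells that hold $(\log n)^4$ observations each. Crude estimates therefore suffice, and no polynomial contraction rate is needed.

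Section 2 fixes the model. Section 3 states sufficient conditions for a general prior, and Section 4 states the result for the mixture prior. All proofs are in Section 5.

### 1.2 Literature Review

The parametric theory of densities with jumps is developed by Ibragimov and Has'minskii (1981) [7]. Kleijn and Knapik (2013) [9] obtained an exponential BvM theorem in a semiparametric shift model with a uniformly bounded score. For regular models see Castillo (2012) [3], and Rosa (2026) [13] for an approach through Stein's method, which we do not use.

The closest work is Chapter 3 of [16], which is joint with Bochkina, Rousseau and Salomond. The prior and the theorem are theirs, and we know of no other proof. Their argument extends the approximation theory of Bochkina and Rousseau (2017) [2], derives near-minimax Hellinger rates, localises $\theta$, and then brackets the class of scores. From [16] we keep the focus on the score and the observation that the prior forces a modulus of continuity at zero. As in [9] and [16], monotonicity of the likelihood controls the posterior tail.

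Several other ideas have known sources:

- The comparison of the true law with the joint Bayesian law goes back to Schwartz (1965) [15]; see also Kleijn (2021) [8].
- Giné and Nickl (2011) [6] use concentration inequalities in place of entropy.
- Salomond (2014) [14] uses monotonicity to pass from local averages to uniform posterior consistency.
- One-sided prior mass conditions appear in Reiss and Schmidt-Hieber (2017) [12], and our Dirichlet estimate is a variant of the one in Ghosal, Ghosh and van der Vaart (2000) [5].
- Lemma 1 is a relative-error form of Koksma's inequality [10].
- The ratio bounded in Step 3 of Section 5.4 is a leave-one-out predictive density, as in Geisser and Eddy (1979) [4].

Apart from Stirling's, Chebyshev's and Chernoff's inequalities, the proof quotes only the Dvoretzky–Kiefer–Wolfowitz inequality [11] and basic properties of the Dirichlet process [1].

## 2 Setup and Notation

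Let $\mathcal F$ be the set of bounded, continuous, non-increasing probability densities on $[0,\infty)$, extended by zero to the negative half-line. The model is
$$X_i\mid\theta,f\ \overset{\text{i.i.d.}}{\sim}\ f(\cdot-\theta),\qquad i=1,\dots,n .$$
The prior is $\Pi=\Pi_\theta\otimes\Pi_f$. Here $\Pi_f$ is a probability on $\mathcal F$ that may depend on $n$, and $\Pi_\theta$ has a fixed, positive, continuous probability density $\pi$ on $\mathbb R$.

We write $\mathbf X^n$ for the sample, $X_{(1)}\le\dots\le X_{(n)}$ for its order statistics, and $\mathbb P_n$, $\mathbb F_n$ for its empirical measure and distribution function. The distribution functions of $f$ and $f_0$ are $F$ and $F_0$. Probability and expectation under $(\theta_0,f_0)$ are $P_0$ and $E_0$. The posterior law of $n(X_{(1)}-\theta)$ is $\Pi_n$, and $\mathcal E(\gamma)$ is the exponential law with rate $\gamma$. Throughout,
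$$\ell=\log n,\qquad \gamma=f_0(0).$$

**Definition 1.** For $0<\alpha\le1\le B$, let $\mathcal H(\alpha,B)$ be the set of $f_0\in\mathcal F$ such that $B^{-1}\le f_0(0)\le B$ and, for all $x,y>0$,
$$f_0(0)-f_0(x)\le Bx,\qquad |f_0(x)-f_0(y)|\le B|x-y|^\alpha,\qquad 1-F_0(x)\le Bx^{-\alpha}.$$

Every such density satisfies
$$f_0\ge \frac1{2B}\quad\text{on }[0,a_*],\qquad a_*=\frac1{2B^2}. \tag{2.1}$$

We fix $\alpha$, $B$ and a compact set $\Theta_0\subset\mathbb R$. All limits are uniform in $(\theta_0,f_0)\in\Theta_0\times\mathcal H(\alpha,B)$, and inequalities are asserted for all large $n$. The letter $C$ denotes a constant that may change from line to line. It depends only on $\alpha$, $B$, $\Theta_0$, $\pi$ and the constants of the prior.

## 3 General Result

For $f\in\mathcal F$ twice continuously differentiable on $(0,\infty)$, put
$$V_f(x)=\int_x^\infty|f''(v)|\,dv .$$
Let $\mathcal G_n$ be the data-dependent set of such $f$ for which

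- **(G1)** $\|f-f_0\|_\infty\le \ell^{-3}$;
- **(G2)** $V_f(x)\le n\ell^{-7}f(x)$ at every $x\ge0$ with $f(x)\ge e^{-2\ell^2}$;
- **(G3)** $f(X_{(n)}-X_{(1)})\ge e^{-\ell^2}$.

The first condition is consistency at a logarithmic rate. The second says that $f$ is smooth on a scale slightly larger than $1/n$. The third says that $f$ is not extremely small on the range of the data.

**Theorem 1.** *If $E_0\Pi(f\notin\mathcal G_n\mid\mathbf X^n)\to0$ uniformly over $\Theta_0\times\mathcal H(\alpha,B)$, then $E_0\|\Pi_n-\mathcal E(f_0(0))\|_{TV}\to0$ uniformly over the same set.*

The proof is in Section 5.1.

## 4 BvM Theorem for the Mixture Prior

### 4.1 Mixture Prior

For $z\ge2$ define
$$\phi_z(v)=\frac{z^z}{\Gamma(z)}v^{z-2}e^{-zv},\qquad k_z(v)=\int_v^\infty\phi_z=\frac z{z-1}\Pr(\xi_z>v), \tag{4.1}$$
where $\xi_z$ is a Gamma variable with shape $z-1$ and rate $z$. The prior of [16, Section 3.3.1] is the law of
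$$f(x)=\int\frac1\epsilon\,k_z\Big(\frac x\epsilon\Big)\,dP(\epsilon),\qquad x\ge 0,$$
where
$$dP(\epsilon)=\frac{r\epsilon^2\,dQ^{(0)}(\epsilon)+dQ^{(1)}(\epsilon)}{D},\qquad D=1+r\int\epsilon^2\,dQ^{(0)}(\epsilon). \tag{4.2}$$
The variables $z\ge2$, $r\in(0,r_n)$, $Q^{(0)}$ and $Q^{(1)}$ are independent. Each $Q^{(j)}$ is a Dirichlet process with fixed mass $M^{(j)}>0$ and base probability $G^{(j)}$. The measure $G^{(0)}$ has a density $g^{(0)}$ on $(0,\delta)$, and $G^{(1)}$ has a density $g^{(1)}$ on $[\delta,\infty)$, where $\delta=\delta_n$. In the notation of [16], $r=p/(1-p)$ and $r_n=p_n/(1-p_n)$.

**Assumption 1.** For some constant $b\ge1$ and all large $n$:

- **(P1)** $\delta_n\to0$, $\ r_n\ge\ell^{1/b}$ and $r_n+\delta^{-2}\le b\ell$;
- **(P2)** $g^{(j)}(x)\ge n^{-b}\min(x,1/x)^b$ on its interval, for $j=0,1$;
- **(P3)** $r$ has a density that is at least $n^{-b}$ on $(r_n/2,r_n)$;
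- **(P4)** $e^{-x}\le\Pi(z\ge x)\le e^{-\sqrt x/b}$ for $x\ge b$.

*Remark 1.* The priors in [16, Theorem 10] satisfy Assumption 1. Equation numbers in this remark and the next refer to [16].

Condition (3.24) reads $r_n=K\ell^s-1$ and $\delta=c\ell^{-s/2}$, with $0<s\le1$ and constants $K,c>0$. This gives (P1). Condition (3.12) gives (P4). By (3.13), the density of $r$ on $(r_n/2,r_n)$ is at least $\exp\{-C(\log\ell)^{5/2}\}$, which gives (P3).

Conditions (3.10) and (3.11) are polynomial bounds on the base densities at $0$ and $\infty$, together with positivity at $\delta$. We read them as [16] uses them, in (3.95)–(3.100) and in the proof of its Lemma 29: the densities are also bounded below in between, uniformly in $n$. Condition (P2) is weaker than this.

### 4.2 Functional Class

*Remark 2.* The classes $\mathcal Q_\beta$ of [16, Theorem 10] lie in $\mathcal H(1/2,B)$, for a $B$ that does not depend on $\beta$.

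Indeed, (3.14) and (3.22) give $u\le f_0(0)\le C_0$ and $|f_0'|\le M$ on $(0,a)$. Hence $f_0(0)-f_0(x)\le\max(M,C_0/a)\,x$ for all $x>0$. Condition (3.17) gives $1-F_0(x)\le\min(1,C_2x^{-2})\le C_2^{1/4}x^{-1/2}$. Finally, the term $j=1$ in the last inequality of (3.15) gives $\int (f_0')^2/f_0\le1+C_1$. Thus $\int(f_0')^2\le C_0(1+C_1)$, and $f_0$ is Hölder of order $1/2$ by the Cauchy–Schwarz inequality.

### 4.3 Posterior Concentration

**Proposition 1.** *For the mixture prior under Assumption 1, $E_0\Pi(f\notin\mathcal G_n\mid\mathbf X^n)\to0$ uniformly over $\Theta_0\times\mathcal H(\alpha,B)$.*

The proof is in Section 5.4. It uses the lemmas of Sections 5.2 and 5.3.

### 4.4 Bernstein–von Mises Theorem

Theorem 1 and Proposition 1 together give the main result.

**Theorem 2.** *Let $f$ have the mixture prior of Section 4.1 under Assumption 1. Let $\theta$ be independent of $f$, with a positive continuous prior density. Then, for all $0<\alpha\le1\le B$ and every compact $\Theta_0\subset\mathbb R$,*
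$$\sup_{\theta_0\in\Theta_0}\ \sup_{f_0\in\mathcal H(\alpha,B)}E_0\big\|\Pi_n-\mathcal E(f_0(0))\big\|_{TV}\longrightarrow0 .$$

By Remarks 1 and 2, this contains Theorem 10 of [16], including its uniformity.

*Remark 3.* That theorem is stated for all $0<s\le1$. Its proof invokes the condition $1-p_n\lesssim1/\log n$ (see (3.23) and Lemma 17 in [16]), which holds only for $s=1$. The proof below covers the whole stated range.

## 5 Proofs

By translation we take $\theta_0=0$. This replaces $\pi$ by $\pi(\cdot+\theta_0)$. For $\theta_0\in\Theta_0$, these densities are equicontinuous and uniformly bounded away from zero on $[-1,1]$.

### 5.1 Proof of Theorem 1

Write $|u|_{BV}$ for the total variation of a function $u$ on $\mathbb R$.

**Lemma 1.** *With $P_0$-probability tending to one, every $u:\mathbb R\to[0,\infty)$ of bounded variation satisfies*
$$|\mathbb P_nu-P_0u|\le\frac{P_0u}{\ell}+\frac{4\ell^4}{n}\,|u|_{BV}.$$

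*Proof.* Partition $\mathbb R$ into $N=\lfloor n/\ell^4\rfloor$ intervals $J$ with $P_0(J)=1/N$. By Chernoff's inequality, outside an event of probability at most $2Ne^{-\ell^2/3}$, every $J$ satisfies $|\mathbb P_n(J)-P_0(J)|\le P_0(J)/\ell$. Comparing $u$ on $J$ with its $P_0$-average over $J$ then gives
$$|\mathbb P_n(u1_J)-P_0(u1_J)|\le\frac{P_0(u1_J)}{\ell}+\frac2N\Big(\sup_Ju-\inf_Ju\Big).$$
Summing over $J$ proves the claim. ∎

By (2.1), $P_0(X_{(1)}>\ell^2/n)\le e^{-\ell^2/(2B)}$. We may therefore fix a sample for which $0\le X_{(1)}\le\ell^2/n$ and the conclusion of Lemma 1 holds. The law $\Pi_n$ is the posterior mixture of the conditional laws of $t=n(X_{(1)}-\theta)$ given $f$. It suffices to show that these converge to $\mathcal E(\gamma)$ uniformly over $f\in\mathcal G_n$.

**Step 1: variation of the score.** Fix $f\in\mathcal G_n$, and put $h=-f'/f\ge0$ and $\Lambda=n\ell^{-7}$. Choose $y>0$ with $f(y)=e^{-2\ell^2}$. Since $|f'|\le V_f$, conditions (G1) and (G2) give
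$$h\le\Lambda\ \text{ on }[0,y],\qquad \int_0^yh=\log\frac{f(0)}{f(y)}\le3\ell^2. \tag{5.1}$$
Integration by parts and (G2) give
$$\int_0^y\frac{|f''|}f=\Big[-\frac{V_f}f\Big]_0^y+\int_0^y\frac{V_f}f\,h\le\Lambda+3\Lambda\ell^2 .$$
Now $h'=h^2-f''/f$ and $\int_0^yh^2\le3\Lambda\ell^2$. Adding the two jumps at $0$ and $y$, we obtain
$$|h1_{[0,y]}|_{BV}\le9\Lambda\ell^2=9n\ell^{-5}. \tag{5.2}$$
Let $Z=X_{(n)}-X_{(1)}$. By (G3), $Z<y$ and $\ell^2\le\int_Z^yh\le\Lambda(y-Z)$. Hence
$$Z+\ell^2/n\le y. \tag{5.3}$$

**Step 2: slope of the log-likelihood.** Let $0\le t\le\ell^2$ and $\theta=X_{(1)}-t/n$, so that $|\theta|\le\ell^2/n$. By (5.3), every $X_i-\theta$ lies in $[0,y]$. Put $u=(h1_{[0,y]})(\cdot-\theta)$ and $\theta_-=\max(0,-\theta)$.

For $x\ge\theta_-$ we have $|f_0(x+\theta)-f(x)|\le B|\theta|^\alpha+\ell^{-3}\le2\ell^{-3}$. Using (5.1) and $hf=-f'$,
$$P_0u=\int_{\theta_-}^yh(x)f_0(x+\theta)\,dx=f(\theta_-)-f(y)+O(1/\ell)=\gamma+O(1/\ell).$$
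Lemma 1 and (5.2) now yield
$$\frac1n\sum_{i=1}^nh(X_i-\theta)=\mathbb P_nu=\gamma+O(1/\ell). \tag{5.4}$$
Consider the likelihood ratio
$$R(t)=\prod_{i=1}^n\frac{f(X_i-X_{(1)}+t/n)}{f(X_i-X_{(1)})},\qquad t\ge0 .$$
The left side of (5.4) is $-(\log R)'(t)$. Therefore
$$R(t)=\exp\{-(\gamma+O(1/\ell))\,t\},\qquad 0\le t\le\ell^2, \tag{5.5}$$
uniformly in $t$ and in $f\in\mathcal G_n$.

**Step 3: normalisation.** Given $f$, the posterior density of $t$ on $[0,\infty)$ is proportional to
$$\psi(t)=R(t)\,\pi(X_{(1)}-t/n)/\pi(0).$$
By (5.5) and the continuity of $\pi$, we have $\int_0^{\ell^2}|\psi(t)-e^{-\gamma t}|\,dt\to0$. Since $R$ is non-increasing and $\pi$ integrates to one,
$$\int_{\ell^2}^\infty\psi\le\frac{nR(\ell^2)}{\pi(0)}\le Cne^{-\gamma\ell^2/2}\to0 .$$
Thus $\int_0^\infty|\psi(t)-e^{-\gamma t}|\,dt\to0$. As $B^{-1}\le\gamma\le B$, the normalised densities also converge in $L^1$. ∎

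### 5.2 Bounds on the Mixture Densities

**Lemma 2.** *Under (P1), every density $f$ of Section 4.1 is twice continuously differentiable on $(0,\infty)$ and satisfies, for $x>0$,*

1. $f(0)-f(x)\le C\ell x$;
2. $V_f(0)\le C\ell\sqrt z$;
3. $V_f(x)\le C\ell^3\big(\sqrt z\,f(x)/x+ze^{-\ell^3/4}/x^2\big)$.

*Proof.* For fixed $z$, the functions $v^2\phi_z(v)$ and $v^3\phi_z'(v)$ are bounded. We may therefore differentiate $f$ twice under the integral sign. By (4.2) and (P1),
$$\int\epsilon^{-2}\,dP\le r_n+\delta^{-2}\le b\ell. \tag{5.6}$$
Stirling's inequality $\Gamma(z)\ge z^{z-1/2}e^{-z}$ gives
$$\phi_z(v)\le\sqrt z\,v^{-2}(ve^{1-v})^z\le e^2\sqrt z\,(ve^{1-v})^{z-2}. \tag{5.7}$$

For $v\le1/2$ we have $ve^{1-v}\le\sqrt e/2<1$, so $\phi_z(v)\le C$ uniformly in $z$. Since $1\le k_z(0)\le2$, it follows that
$$k_z(0)-k_z(v)\le Cv\qquad\text{for all }v\ge0. \tag{5.8}$$
Together with (5.6), this proves the first bound.

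The function $\phi_z$ is unimodal and at most $e^2\sqrt z$, so $\int|\phi_z'|\le2e^2\sqrt z$. Together with (5.6), this proves the second bound.

For the third, put $w=\sqrt z\,|v-1|$. Then
$$v|\phi_z'(v)|=|z(1-v)-2|\,\phi_z(v)\le(2+\sqrt z\,w)\,\phi_z(v).$$
If $w\le\ell^3$, this is at most $3\ell^3\sqrt z\,\phi_z(v)$. If $w>\ell^3$, we use $v-1-\log v\ge\frac14\min\{(v-1)^2,|v-1|\}$ in (5.7) to get $v^2\phi_z(v)\le\sqrt z\,e^{-w/4}$. Since $we^{-w/4}$ decreases for $w\ge4$, in both cases
$$|\phi_z'(v)|\le3\ell^3\big(\sqrt z\,\phi_z(v)/v+ze^{-\ell^3/4}/v^3\big).$$
Set $v=x/\epsilon$ and integrate against $\epsilon^{-3}dP(\epsilon)$. This gives
$$|f''(x)|\le3\ell^3\big(\sqrt z\,|f'(x)|/x+ze^{-\ell^3/4}/x^3\big),$$
and integrating from $x$ to $\infty$ proves the third bound. ∎

### 5.3 Prior Mass

Put
$$\eta=\exp\{-(\log\ell)^2\},\qquad T=n^{2/\alpha}.$$
We use three properties of $\eta$. First, $\ell^k\eta^c\to0$ for all fixed $k$ and $c>0$. Second, $1/\eta=n^{o(1)}$. Third, $\log(1/\eta)=o(r_n)$ by (P1).

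**Lemma 3.** *Under Assumption 1, there is a constant $C$ such that*
$$\Pi_f\big(f\ge(1-C\ell\eta)f_0\ \text{on }[0,T]\big)\ge e^{-\sqrt n}.$$

*Proof.* **Step 1: a step function above $f_0$.** For $j\in\mathbb Z$ let $x_j=\delta(1+\eta)^{j-1}$. Let $j_0$ and $j_1$ be the first indices with $x_j\ge\eta$ and $x_j\ge T$ respectively. Then $j_0<0<j_1$ and $j_1-j_0\le C\ell/\eta$. Indices in sums are restricted to $[j_0,j_1]$.

Let $\bar f$ equal $f_0(0)$ on $[0,x_{j_0}]$, equal $f_0(x_{j-1})$ on $(x_{j-1},x_j]$ for $j_0<j\le j_1$, and vanish beyond $x_{j_1}$. It is non-increasing, so
$$\bar f=\sum_j\frac{w_j}{x_j}1_{[0,x_j]}\qquad\text{with }w_j\ge0 .$$
We have $\bar f\ge f_0$ on $[0,T]$, and $\bar f(x)\le f_0(x/(1+\eta))$ for $x>x_{j_0}$. Hence
$$F_0(T)\le\sum_jw_j\le1+C\eta. \tag{5.9}$$
Also $\sum_{j<0}w_j\le\delta f_0(0)\to0$, so $W:=\sum_{j\ge0}w_j$ lies in $[1/2,2]$.

For $j<0$ we have $\sum_{i\le j}w_i/x_i=f_0(0)-f_0(x_j)\le Bx_j$. The indices $j<0$ with $x_j$ in a given dyadic interval $[v,2v)$ therefore contribute at most $2B$ to $\sum_{j<0}w_j/x_j^2$. Consequently,
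$$\sum_{j<0}w_j/x_j^2\le C\log(1/\eta)=o(r_n). \tag{5.10}$$

**Step 2: target masses.** Give the cell $I_j=[x_{j+1},x_{j+2})$ the mass
$$q_j=\frac{w_j}{W}\quad(0\le j\le j_1),\qquad q_j=\frac{w_j}{Wr_nx_j^2}\quad(j_0\le j<0).$$
Add the cell $[x_{j_1+2},\infty)$ with mass $0$. Add also the cell $(0,x_{j_0+1})\subset(0,2\eta)$ with mass $1-\sum_{j<0}q_j$, which is non-negative by (5.10). We now have partitions of $(0,\delta)$ and of $[\delta,\infty)$, each carrying a probability vector $(q_I)$. The total number of cells is $N\le C\ell/\eta$.

Let $A$ be the event that $z\ge\eta^{-3}$, that $r\ge(1-\eta)r_n$, and that every cell $I$ receives mass at least $(1-\eta)q_I$ from the corresponding Dirichlet process.

**Step 3: the probability of $A$.** The masses that $Q^{(j)}$ gives to its cells are distributed as $\Gamma_I/\sum_{I'}\Gamma_{I'}$. Here the $\Gamma_I$ are independent Gamma variables with unit rate and shapes $M^{(j)}G^{(j)}(I)$. By (P2), these shapes lie in $[n^{-C},M^{(j)}]$. The density of each $\Gamma_I$ is therefore at least $n^{-C}$ on $[1/n,2]$.

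Thus, with probability at least $n^{-CN}$, every $\Gamma_I$ lies in $[q_I+1/n,\,q_I+2/n]$. In that case each cell has mass at least $q_I/(1+2N/n)\ge(1-\eta)q_I$. By independence, (P3) and (P4),
$$\Pi(A)\ge e^{-\eta^{-3}}\cdot\eta r_nn^{-b}\cdot n^{-CN}\ge e^{-\sqrt n}.$$

**Step 4: the density on $A$.** On $A$, the mass of $Q^{(0)}$ in excess of the amounts $(1-\eta)q_I$ totals $\eta$. Hence
$$\int\epsilon^2dQ^{(0)}\le(1+\eta)^4\sum_{j<0}q_jx_j^2+4\eta^2+\eta .$$
By (5.9) and (P1),
$$WD\le(1+\eta)^4\sum_jw_j+4r_n\eta\le1+C\ell\eta .$$
It follows from (4.2) that, for either sign of $j$,
$$P(I_j)\ge\frac{(1-\eta)^2w_j}{WD}\ge(1-C\ell\eta)\,w_j .$$
If $\epsilon\in I_j$ and $0\le x\le x_j$, then $x/\epsilon\le1-\eta/2$. Since $E(\xi_z-1)^2=1/z\le\eta^3$, Chebyshev's inequality and (4.1) give $k_z(x/\epsilon)\ge1-4\eta$. So $\epsilon^{-1}k_z(x/\epsilon)\ge(1-C\eta)/x_j$. Integrating over the cells $I_j$ yields $f\ge(1-C\ell\eta)\bar f$, which proves the lemma. ∎

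### 5.4 Proof of Proposition 1

Let $\rho=\eta^{1/3}$. The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that an i.i.d. sample with distribution function $H$ satisfies
$$\Pr(\|\mathbb F_n-H\|_\infty>\rho)\le2e^{-2n\rho^2}. \tag{5.11}$$
Define
$$\Omega_n=\{X_{(1)}\ge n^{-2},\quad X_{(n)}\le T,\quad \|\mathbb F_n-F_0\|_\infty\le\rho\}.$$
Then $P_0(\Omega_n^c)\le2B/n+2e^{-2n\rho^2}\to0$, so we work on $\Omega_n$.

**Step 1: change of measure.** Let $m(\mathbf X^n)=\int\prod_if(X_i-\theta)\,d\Pi$ be the marginal density of the sample. For $0\le\theta\le n^{-2}$, monotonicity gives $f(X_i-\theta)\ge f(X_i)$. Lemma 3 therefore implies
$$m(\mathbf X^n)\ge\Pi_\theta([0,n^{-2}])\,e^{-\sqrt n}(1-C\ell\eta)^n\prod_if_0(X_i)\ge e^{-Cn\ell\eta}\prod_if_0(X_i).$$
Consider the event
$$S=\{\|\mathbb F_n-F(\cdot-\theta)\|_\infty>\rho\}\cup\{\sqrt z>n\rho\},$$
which involves both the parameters and the data. Its probability under their joint Bayesian law is $\int\Pi(S\mid\mathbf x)\,m(\mathbf x)\,d\mathbf x$. By (P4), and by (5.11) applied given $(\theta,f)$, this is at most $2e^{-2n\rho^2}+e^{-n\rho/b}$. Since $\ell\eta=o(\rho^2)$,
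$$E_0\big[1_{\Omega_n}\Pi(S\mid\mathbf X^n)\big]\le e^{Cn\ell\eta}\big(2e^{-2n\rho^2}+e^{-n\rho/b}\big)\to0. \tag{5.12}$$

**Step 2: outside $S$, conditions (G1) and (G2) hold and $\theta\ge-1$.** Outside $S$ we have $\|F(\cdot-\theta)-F_0\|_\infty\le2\rho$.

If $\theta\le0$, evaluation at $0$ gives $F(|\theta|)\le2\rho$. Because $f$ is non-increasing, no interval of length $|\theta|$ has larger mass, so $\|F(\cdot-\theta)-F\|_\infty\le2\rho$. If $\theta>0$, evaluation at $\theta$ gives $F_0(\theta)\le2\rho$, and in the same way $\|F_0(\cdot-\theta)-F_0\|_\infty\le2\rho$. In both cases
$$\|F-F_0\|_\infty\le4\rho. \tag{5.13}$$
If $\theta<-1$, we would have $F_0(1)\le F(|\theta|)+4\rho\le6\rho$, contradicting (2.1). Hence $\theta\ge-1$.

Put $d=\sqrt\rho$. By (5.13), the averages of $f$ and $f_0$ over $[x,x+d]$ differ by at most $8d$. Monotonicity then gives, for $x\ge0$,
$$f(x)\ge f_0(x+d)-8d,\qquad f(x+d)\le f_0(x)+8d .$$
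So $f\ge f_0-Cd^\alpha$ on $[0,\infty)$, and $f\le f_0+Cd^\alpha$ on $[d,\infty)$. On $[0,d]$, the first bound of Lemma 2 gives $f\le f(d)+C\ell d$, while $f_0\ge f_0(d)$. Thus $\|f-f_0\|_\infty\le C\ell d^\alpha\le\ell^{-3}$, which is (G1).

For (G2), recall that $\sqrt z\le n\rho$. On $[0,a_*]$ we have $f\ge1/(3B)$ by (2.1) and (G1), and we apply the second bound of Lemma 2. For $x>a_*$ we apply the third bound, noting that $ze^{-\ell^3/4}\le e^{-2\ell^2}$. In both cases, whenever $f(x)\ge e^{-2\ell^2}$,
$$V_f(x)\le C\ell^3n\rho\,f(x)\le n\ell^{-7}f(x).$$

**Step 3: the largest observation.** Fix $z$, $r$, $Q^{(0)}$ and $\theta\in[-1,X_{(1)}]$. Write $Q$, $M$, $G$ for $Q^{(1)}$, $M^{(1)}$, $G^{(1)}$, and $E_Q$ for prior expectation over $Q$. The normalising constant $D$ does not involve $Q$, so
$$f(X_{(i)}-\theta)=\int u_i\,dQ,\qquad u_i(\epsilon)=c_i+\frac1{D\epsilon}\,k_z\Big(\frac{X_{(i)}-\theta}\epsilon\Big),$$
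where the constants $c_i\ge0$ do not depend on $Q$.

Let $\epsilon_1,\dots,\epsilon_n$ be i.i.d. from $Q$, given $Q$. The Pólya urn formula [1] says that the law of $\epsilon_n$ given $\epsilon_1,\dots,\epsilon_{n-1}$ is $(MG+\sum_{i<n}\delta_{\epsilon_i})/(M+n-1)$, where $\delta_{\epsilon_i}$ is a point mass. Dropping the point masses gives
$$E_Q\prod_{i\le n}\int u_i\,dQ=E\prod_{i\le n}u_i(\epsilon_i)\ge\frac{M\int u_n\,dG}{M+n-1}\;E_Q\prod_{i<n}\int u_i\,dQ .$$

For $\epsilon\in[T^2,2T^2]$ we have $(X_{(n)}-\theta)/\epsilon\le2/T$. By (5.8), $u_n(\epsilon)\ge1/(4DT^2)$ there. Since $D\le1+r_n$, condition (P2) gives $\int u_n\,dG\ge n^{-C}$. Therefore
$$
\begin{aligned}
E_Q\Big[1\{f(X_{(n)}-\theta)<e^{-\ell^2}\}\prod_{i\le n}f(X_{(i)}-\theta)\Big]
&\le e^{-\ell^2}E_Q\prod_{i<n}f(X_{(i)}-\theta)\\
&\le n^Ce^{-\ell^2}E_Q\prod_{i\le n}f(X_{(i)}-\theta).
\end{aligned}
$$
Integrate over the fixed variables and divide by $m(\mathbf X^n)$. The posterior is carried by $\theta\le X_{(1)}$, where $f(X_{(n)}-X_{(1)})\ge f(X_{(n)}-\theta)$. We conclude that, on $\Omega_n$,
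$$\Pi\big(\theta\ge-1\text{ and (G3) fails}\mid\mathbf X^n\big)\le n^Ce^{-\ell^2}\to0 .$$
Together with (5.12) and Step 2, this proves Proposition 1, and hence Theorem 2. ∎

## 6 Conclusion and Future Work

For the mixture prior, the exponential limit follows from logarithmic control of the density together with the positivity of the score. The Dirichlet structure enters only twice: in the prior mass of a finite partition and in one step of the Pólya urn. It would be natural to examine other mixing priors with these two properties.

The argument does not cover densities with interior jumps, because (G1) requires uniform approximation by continuous densities. It also relies throughout on monotonicity.
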